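# Near-Global Optimality and Hidden Convexity in Mathematical Programs with Randomly Rotated Second-Order Cone Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mathematical program with linear second-order cone (SOC) complementarity constraints is NP-hard even when its objective is convex. We study this program for a convex objective and fixed, bounded, well-conditioned data when the cones are rotated at random. Let there be $n$ upper-level variables and $\ell$ cones of total dimension $m$. If the lower-level matrix is positive definite, the product cone is rotated as a whole, and $m\ge C_\varepsilon n$, then with high probability every B-stationary point is within $\varepsilon$ of the global minimum value. This covers ordinary complementarity constraints. Suppose instead that each cone is rotated separately and has dimension at least $C(n+\log\ell)$, the matrix has the Cartesian $P$ property, the objective is smooth and strongly convex in the upper-level variables, and the constant term is randomly perturbed. Then with high probability the program is exactly a smooth strongly convex program in those variables, and an SQP method converges linearly to the global minimizer from every feasible point. Finally, for a fixed number of separately rotated cones, arbitrary matrices and almost every constant term, degenerate points are absent with high probability when $n$ is at most a fixed fraction below $1/2$ of the smallest cone dimension. The constant $1/2$ is sharp.

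**Key words:** *mathematical programs with equilibrium constraints, second-order cone complementarity, global optimality, nondegeneracy, average-case analysis*

**Mathematics Subject Classification:** *90C33, 90C26, 60D05*

## 1 Introduction

This paper concerns the mathematical program with SOC complementarity constraints (MPSOCC)

$$\begin{array}{ll}\underset{x,y,z}{\text{Minimize}} & f(x,y)\\ \text{subject to} & x\in X,\\ & z=Nx+My+q,\\ & U\mathcal K\ni y\perp z\in U\mathcal K.\end{array}\tag{1.1}$$

Here $f:\mathbb R^{n+m}\to\mathbb R$ is convex, $X\subseteq\mathbb R^n$ is a nonempty bounded polyhedron with $n\ge1$, $U$ is an orthogonal matrix, and $\mathcal K=\mathcal K^{m_1}\times\cdots\times\mathcal K^{m_\ell}\subseteq\mathbb R^m$ with

$$\mathcal K^k=\{(v_1,v_2)\in\mathbb R\times\mathbb R^{k-1}\mid \|v_2\|\le v_1\},\qquad \mathcal K^1=\mathbb R_+.$$

In the variables $U^\top y$ and $U^\top z$, this is the usual MPSOCC with data $U^\top N$, $U^\top MU$ and $U^\top q$.

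The feasible set of (1.1) is nonconvex in general, so the convergence theory of local methods aims at stationary points [11]. For $\mathcal K=\mathbb R^m_+$, Fukushima, Luo and Pang [5] analyzed a smoothing sequential quadratic programming (SQP) method, and Hu, Liu, Zeng and Zhang [8] recently proposed randomized methods for B-stationarity. For SOCs, Yan and Fukushima [19] studied smoothing, Ye and Zhou [20] derived optimality conditions, and Liang et al. [10] analyzed an augmented Lagrangian method. Yamamura, Okuno, Hayashi and Fukushima [18] showed, under boundedness assumptions, that nondegenerate accumulation points of their smoothing SQP method are B-stationary. Global guarantees are available when the objective is *assumed* to remain convex after $y$ is eliminated [4].

Two questions remain. Is a B-stationary point a good solution? And is nondegeneracy a reasonable assumption? In the worst case both answers are negative. In particular, small perturbations cannot in general enforce strict complementarity for every $x$ [9]. However, the experiments in [18, Tables 1 and 2] suggest that dimension matters: degenerate solutions occurred only in problems containing $\mathcal K^1$ or $\mathcal K^2$.

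We answer both questions for a random $U$. In the first two results, the constants depend on a bound $\Lambda$ for the size and conditioning of the data, but not on the dimensions.

1. **All B-stationary points are nearly global** (Theorem 4.4). Let $M$ be positive definite and let $U$ be a uniform rotation of $\mathbb R^m$. If $m\ge C_\varepsilon n$, then, outside an event of exponentially small probability, every B-stationary point is $\varepsilon$-optimal. The cones may have any sizes, and the points may be degenerate.

2. **Large cones make the program convex** (Theorems 5.2 and 6.1). Let $M$ be a Cartesian $P$ matrix, let $f$ be smooth and strongly convex in $x$, and rotate each cone separately. Let $q$ be randomly perturbed, or let $M$ be block diagonal with every block of $Nx+q$ bounded away from zero. If $\min_i m_i\ge C(n+\log\ell)$, then with high probability all feasible points are nondegenerate and the reduced objective is smooth and strongly convex. An SQP method without smoothing then converges to the global minimizer from any feasible point.

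3. **Nondegeneracy has a sharp threshold** (Theorem 5.3). For separate rotations, fixed $\ell$, arbitrary $N$ and $M$, and almost every $q$, there is with high probability no degenerate point if $n\le(1/2-\tau)\min_i m_i$, where $\tau>0$ is fixed. The constant $1/2$ cannot be increased.

To our knowledge, no such average-case global guarantee was known for (1.1), even when $\mathcal K=\mathbb R_+^m$.

Random rotations are a standard model for convex programs [3], and the sign-invariant model of linear programming [1] is a discrete relative. Our averaging lemma adapts the face-by-face argument of Amelunxen and Lotz [2]; for $M=I$ it is a form of the conic Steiner formula [13]. Passing from a mean objective to a random one is familiar from smooth empirical risks [15] and random ReLU networks [7]. For nonsmooth objectives this passage can fail [17]. The main work here is to control the derivatives of an implicitly defined nonsmooth map at all feasible points simultaneously.

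Section 2 collects preliminaries. Section 3 eliminates $(y,z)$ and averages over the rotations. Sections 4 and 5 treat joint and separate rotations, and Section 6 analyzes the SQP method. Section 7 gives examples that delimit the results, and Section 8 concludes.

We write $v^i\in\mathbb R^{m_i}$ for the blocks of $v\in\mathbb R^m$, and $\|\cdot\|$ for the Euclidean and spectral norms. The projection onto a closed convex set $\mathcal C$ is $P_{\mathcal C}$, and $\mathcal C^*$ is the dual of a cone $\mathcal C$. We put $\operatorname{dir}v=v/\|v\|$ and $\operatorname{dir}0=0$. The letter $g$ denotes a standard Gaussian vector in $\mathbb R^m$.

## 2 Preliminaries

### 2.1 Projection and Nondegeneracy

The spectral values of $v=(v_1,v_2)\in\mathbb R\times\mathbb R^{k-1}$ are $v_1\pm\|v_2\|$, where $\|v_2\|=0$ if $k=1$. Their smaller absolute value is

$$\operatorname{gap}(v):=\big|\,|v_1|-\|v_2\|\,\big|.$$

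This function is $\sqrt2$-Lipschitz. The projection $P=P_{\mathcal K^k}$ replaces each spectral value by its positive part [6]. Thus $P(v)=v$ on $\mathcal K^k$, $P(v)=0$ on $-\mathcal K^k$, and otherwise

$$P(v)=\tfrac12(v_1+\|v_2\|)\,(1,\ v_2/\|v_2\|).\tag{2.1}$$

**Lemma 2.1.** *On $\{\operatorname{gap}>0\}$, the map $P$ is smooth and its Jacobian is symmetric with $O\preceq\nabla P\preceq I$. Moreover, $\|D^jP(v)\|\le C_0\operatorname{gap}(v)^{1-j}$ for $j=2,3$, where $C_0$ is an absolute constant.*

*Proof.* The assertions on $\nabla P$ hold for any projection onto a closed convex set wherever it is differentiable. The higher derivatives vanish in $\pm\operatorname{int}\mathcal K^k$. In the remaining region, $|v_1|\le\|v_2\|$ and $\operatorname{gap}(v)\le\|v_2\|$. The $j$-th derivative of the Euclidean norm at $v_2$ is bounded by a dimension-free multiple of $\|v_2\|^{1-j}$, so differentiating (2.1) gives the bounds. □

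**Definition 2.2.** A feasible point of (1.1) is *nondegenerate* if $y+z\in\operatorname{int}U\mathcal K$, or equivalently, if every block of $U^\top(y-z)$ has positive gap. It is *B-stationary* if $\nabla f(x,y)^\top(dx,dy)\ge0$ for every $(dx,dy,dz)$ in the Bouligand tangent cone of the feasible set.

Every local minimizer is B-stationary. If $\mathcal K^k\ni y\perp z\in\mathcal K^k$ and both vectors are nonzero, then $z$ is a positive multiple of $(y_1,-y_2)$, and

$$\operatorname{gap}(y-z)=\sqrt2\min\{\|y\|,\|z\|\}.\tag{2.2}$$

### 2.2 Random Rotations and Cartesian $P$ Matrices

We use two models. Each comes with a dimension $m_*$, assumed to be at least $3$, a norm $|\cdot|$, and two pieces of terminology.

**Model J (joint rotation).** The matrix $U$ is Haar distributed on $SO(m)$. We put $m_*=m$ and $|v|=\|v\|$. A pair $(a,b)$ is *opposed* if $a^\top b\le0$. Every closed convex cone is *conforming*.

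**Model S (separate rotations).** We have $U=\operatorname{diag}(U_1,\dots,U_\ell)$ with independent Haar matrices $U_i\in SO(m_i)$. We put $m_*=\min_i m_i$ and $|v|=\max_i\|v^i\|$. A pair $(a,b)$ is *opposed* if $(a^i)^\top b^i\le0$ for all $i$. A cone is *conforming* if it is a product of closed convex cones in the spaces $\mathbb R^{m_i}$.

In Model S, $e_i=U_i(1,0,\dots,0)^\top$ denotes the axis of the $i$-th cone. We also allow $q=\bar q+\sigma\xi$, where $\sigma\in[0,1]$ and the blocks $\xi^i$ are uniform unit vectors, independent of each other and of $U$. In Model J, $q=\bar q$. All other data are deterministic.

An opposed pair satisfies $\max\{|a|,|b|\}\le|a-b|$. Define

$$\kappa(M):=\sup\{|a-b|\ :\ (a,b)\text{ is opposed},\ |b-Ma|\le1\}.$$

Opposed pairs form a closed cone, so $\kappa(M)<\infty$ exactly when no nonzero pair $(a,Ma)$ is opposed. In Model J this means that $M$ is positive definite, though not necessarily symmetric. In Model S it is the Cartesian $P$ property [18, Definition 2.4].

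Derivatives of $f$ are measured in the operator norms induced by $|(x,y)|:=\max\{\|x\|,|y|\}$.

**Assumption 1.** The following hold with a number $\Lambda\ge1$.

(a) $\kappa(M)\le\Lambda$ and $|\bar q|\le\Lambda$. Also, $|My|\le\Lambda|y|$ and $|Nx|\le\Lambda\|x\|$ for all $x,y$, and $\|x\|\le\Lambda$ on $X$.

(b) $f$ is convex and continuously differentiable, and $|Df(x,y)|\le\Lambda(1+|(x,y)|)$.

Assumption 1 is in force in Sections 3–6, except in Section 5.2. The letters $C$ and $c$ denote positive constants that depend only on $\Lambda$ and may change from line to line. We repeatedly use

$$|a-b|\le\Lambda|b-Ma|\qquad\text{for every opposed pair }(a,b).\tag{2.3}$$

**Lemma 2.3** ([14, Theorem 5.17]). *Let $F$ be a function of finitely many independent Haar rotations, each of dimension at least $m_*\ge3$. Suppose that $F$ is $L$-Lipschitz for the $\ell_2$-sum of the Frobenius distances. Then, with an absolute constant $c_0>0$,*

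$$\mathbb P(|F-\mathbb EF|\ge s)\le2\exp(-c_0m_*s^2/L^2)\qquad(s>0).$$

The lemma also covers the vectors $\xi^i$, viewed as first columns of further Haar rotations. Finally, any subset of a ball of radius $R$ in $\mathbb R^k$ contains an $s$-net with at most $(1+2R/s)^k$ points.

## 3 Reformulation of MPSOCC and Averaging over Rotations

### 3.1 The Reduced Objective

For a conforming cone $\mathcal C$ and $p\in\mathbb R^m$, consider

$$\mathcal C\ni y\perp z\in\mathcal C^*,\qquad z=My+p.\tag{3.1}$$

**Lemma 3.1.** *Problem (3.1) has a unique solution $(y_{\mathcal C}(p),z_{\mathcal C}(p))$. The maps $y_{\mathcal C}$, $z_{\mathcal C}$ and $u_{\mathcal C}:=y_{\mathcal C}-z_{\mathcal C}$ are positively homogeneous and $\Lambda$-Lipschitz for $|\cdot|$. They are linear if $\mathcal C$ is a subspace. Replacing $\mathcal C$ by another conforming cone $\mathcal C'$ changes their values at $p$ by at most $C|P_{\mathcal C}(u)-P_{\mathcal C'}(u)|$, where $u=u_{\mathcal C}(p)$.*

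*Proof.* By Moreau's decomposition, (3.1) is equivalent to $y=P_{\mathcal C}(u)$, $z=y-u$ and

$$G_{\mathcal C}(u):=(I-M)P_{\mathcal C}(u)-u=p.$$

The difference of two complementary pairs is opposed. Hence (2.3) gives

$$|u-u'|\le\Lambda|G_{\mathcal C}(u)-G_{\mathcal C}(u')|.\tag{3.2}$$

Thus $G_{\mathcal C}$ is injective with closed range, and it is onto by invariance of domain. The Lipschitz bounds follow from (3.2). Homogeneity and linearity follow from uniqueness. For the last assertion, apply (3.2) for $\mathcal C'$ to $u_{\mathcal C}(p)$ and $u_{\mathcal C'}(p)$. □

We omit the subscript when $\mathcal C=U\mathcal K$. Problem (1.1) is then equivalent to minimizing

$$\varphi(x):=f\big(x,y(Nx+q)\big)$$

over $X$. Put $\bar\varphi(x):=\mathbb E\varphi(x)$. Since $P_{U\mathcal K}(u)=UP_{\mathcal K}(U^\top u)$, Lemma 3.1 shows that $y(p)$, $z(p)$ and $u(p)$ are $C|p|$-Lipschitz functions of $U$.

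**Lemma 3.2.** *For $\varepsilon\in(0,1)$, we have $|\varphi(x)-\bar\varphi(x)|\le\varepsilon$ for all $\|x\|\le\Lambda+1$, except with probability at most $(C/\varepsilon)^n\exp(-c\varepsilon^2m_*)$.*

*Proof.* On this ball, $\varphi$ is $C$-Lipschitz in $x$, $U$ and $\xi$. Apply Lemma 2.3 at the points of a $c\varepsilon$-net. □

### 3.2 Convexity in the Mean

We first replace $\mathcal K$ by a conforming polyhedral cone $\mathcal P$. Let $F(p)$ be the face of $\mathcal P$ whose relative interior contains $U^\top y_{U\mathcal P}(p)$, and put $L(p):=U\operatorname{span}F(p)$.

**Lemma 3.3.** *For almost every $p$, the following hold, where $(y,z)$ solves (3.1) for $\mathcal C=U\mathcal P$.*

(a) *The law of $L(p)$ does not depend on $p$. Almost surely, $y_{U\mathcal P}$ and $z_{U\mathcal P}$ coincide near $p$ with the linear maps $y_{L(p)}$ and $z_{L(p)}$.*

(b) *In Model J, the triple $(F(p),\operatorname{dir}U^\top y,\operatorname{dir}U^\top z)$ has the same law as*

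$$\big(F_g,\ \operatorname{dir}P_{\mathcal P}(g),\ \operatorname{dir}(P_{\mathcal P}(g)-g)\big),$$

*where $F_g$ is the face whose relative interior contains $P_{\mathcal P}(g)$.*

(c) *In Model J, fix $h$ and condition on $L(p)$ and on the triple in* (b). *If $\dim F(p)\ge3$, the component of $U^\top y_{L(p)}(h)$ orthogonal to $U^\top y$ is uniform on a centered sphere of $\operatorname{span}F(p)\cap(U^\top y)^\perp$. If $m-\dim F(p)\ge3$, the same holds for $z$, with $F(p)^\perp$ in place of $\operatorname{span}F(p)$.*

*Proof.* We write the argument for Model J. For part (a) in Model S, it is applied in each block.

Fix a face $F$. Put $E=\operatorname{span}F$ and $F^\diamond=\mathcal P^*\cap E^\perp$, which is a full-dimensional cone in $E^\perp$. Let $(y_F,z_F)$ solve (3.1) for the subspace $UE$. The map $p\mapsto(y_F,z_F)$ is a linear bijection onto $UE\times UE^\perp$. By Fubini's theorem, for almost every $p$ we almost surely have $y_F\ne0$ unless $E=\{0\}$, and $z_F\ne0$ unless $E^\perp=\{0\}$.

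By uniqueness of solutions, the event $\{F(p)=F\}$ equals

$$\{U^\top y_F\in\operatorname{ri}F,\quad U^\top z_F\in F^\diamond\},\tag{3.3}$$

and $(y,z)=(y_F,z_F)$ on this event.

Write $U=U_0R$, where $U_0$ is Haar distributed and $R$ is an independent Haar element of the group of rotations preserving $E$. Then $UE$, $y_F$ and $z_F$ depend only on $U_0$. Since the dimension is at least $3$, this group acts transitively on the product of the unit spheres of $E$ and $E^\perp$, with a trivial factor omitted. Given $U_0$, the directions of $U^\top y_F$ and $U^\top z_F$ therefore have the same joint law as those of $P_Eg$ and $P_Eg-g$.

On the other hand, $F_g=F$ exactly when $P_Eg\in\operatorname{ri}F$ and $P_Eg-g\in F^\diamond$, and in that case $P_{\mathcal P}(g)=P_Eg$. This proves (b). It also shows that (3.3) is independent of $UE$ and has probability $\mathbb P(F_g=F)$. Hence the law of $L(p)$ does not depend on $p$. On (3.3), we almost surely have $U^\top z_F\in\operatorname{ri}F^\diamond$, so (3.3) persists under small changes of $p$. This proves (a).

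For (c), replace $R$ by $QR$, where, given $U_0$, the matrix $Q$ is an independent uniform rotation of $E\cap(U_0^\top y_F)^\perp$ extended by the identity. This preserves the law of $U$ and leaves $UE$, $U^\top y_F$ and $U^\top z_F$ unchanged. It makes the component in question uniform on its sphere. The argument for $z$ is the same. □

Approximate each SOC by the cones generated by the initial terms of a dense sequence of its rays. The products $\mathcal P$ of these cones are conforming in both models, and $P_{\mathcal P}\to P_{\mathcal K}$ locally uniformly. By Lemma 3.1, the solutions converge locally uniformly in $(U,p)$. We refer to this limit as $\mathcal P\to\mathcal K$.

**Proposition 3.4.** *In both models, the following hold.*

(a) *The function $x\mapsto\mathbb E\psi(x,y(Nx+q))$ is convex for every convex $\psi:\mathbb R^{n+m}\to\mathbb R$.*

(b) *For every convex $\psi:\mathbb R^m\to\mathbb R$, all $p,h\in\mathbb R^m$ and all $t>0$,*

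$$\mathbb E\,\psi\!\left(\frac{y(p+th)-y(p)}{t}\right)\le\mathbb E\,\psi(y(h)).$$

*Proof.* Both statements pass to the limit $\mathcal P\to\mathcal K$, so we prove them for $\mathcal P$. Let $L$ be a random subspace, independent of $\xi$, with the law in Lemma 3.3(a). Then $y_{U\mathcal P}(p)$ and $y_L(p)$ have the same law for almost every $p$, and hence for every $p$ by continuity. Since $y_L$ is linear, the function in (a) is an average of convex functions.

For almost every $p$, Lemma 3.3 applies at almost every point of the segment $[p,p+th]$. The difference quotient then almost surely equals $\int_0^1y_{L(p+sth)}(h)\,ds$. By Jensen's inequality, the left side of (b) is at most $\mathbb E\psi(y_L(h))=\mathbb E\psi(y_{U\mathcal P}(h))$. Continuity extends this to all $p$. □

### 3.3 Distribution of the Solution among the Cones

Give block $i$ the weight $\pi_i:=m_i/m$. For $\rho>0$, define the seminorm

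$$\|v\|_\rho:=\max\Big\{\Big(\sum_{i\in B}\|v^i\|^2\Big)^{1/2}\ :\ B\subseteq\{1,\dots,\ell\},\ \sum_{i\in B}\pi_i\le\rho\Big\}.$$

The next proposition shows that a change in the solution is not concentrated on blocks of small total weight, and that each block is rarely close to degeneracy.

**Proposition 3.5.** *In Model J, the following hold.*

(a) *For all $p,h$ and $t>0$,*

$$\mathbb E\,\big\|t^{-1}U^\top\big(u(p+th)-u(p)\big)\big\|_\rho\le C\|h\|\,(\rho^{1/4}+m^{-1}).$$

(b) *If $\|p\|=1$, then for all $i$ and $\eta>0$,*

$$\mathbb P\big(\operatorname{gap}((U^\top u(p))^i)\le\eta\sqrt{\pi_i}\big)\le C(\eta^{2/3}+m^{-1}).$$

*Proof.* We may assume $m\ge96$. Self-duality gives $\mathbb E\|P_{\mathcal K}g\|^2=\mathbb E\|P_{\mathcal K}g-g\|^2=m/2$. Let $P$ be $P_{\mathcal K}$, or $P_{\mathcal P}$ for an approximation so close that both expectations are at least $m/3$. A 1-Lipschitz function of $g$ has variance at most $1$. Hence, except with probability $C/m$,

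$$\|Pg\|\ge\sqrt m/4,\qquad\|Pg-g\|\ge\sqrt m/4,\qquad\|g\|\le2\sqrt m.\tag{3.4}$$

(a) By integration along segments and passage to the limit, as in Proposition 3.4, it suffices to bound $\mathbb E\|U^\top y_{L(p)}(h)\|_\rho$ and $\mathbb E\|U^\top z_{L(p)}(h)\|_\rho$ for $\mathcal P$ and almost every $p$. The two arguments are the same, so we treat $y$.

The Cauchy–Schwarz inequality gives $\|g\|_\rho^2\le(\rho m\sum_jg_j^4)^{1/2}$. Therefore

$$\mathbb E\|g\|_\rho\le(3\rho)^{1/4}\sqrt m.$$

Split $U^\top y_{L(p)}(h)$ into components parallel and orthogonal to $U^\top y$. Each has norm at most $\Lambda\|h\|$. Since $P$ acts blockwise, $\|Pg\|_\rho\le\|g\|_\rho$. Lemma 3.3(b) and (3.4) thus give

$$\mathbb E\|\operatorname{dir}U^\top y\|_\rho\le C(\rho^{1/4}+m^{-1}),$$

which bounds the parallel component.

Given $F_g$, the variable $\|Pg\|^2$ is chi-squared with $\dim F_g$ degrees of freedom. Markov's inequality therefore yields

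$$\mathbb P(\dim F(p)\le m/32)\le2\,\mathbb P(\|Pg\|^2<m/16)\le C/m.$$

Outside this event, Lemma 3.3(c) applies. The orthogonal component, if nonzero, has a uniform direction $\theta$ in a subspace $E'$ of dimension at least $m/64$. By Jensen's inequality,

$$\mathbb E\|\theta\|_\rho=\frac{\mathbb E\|P_{E'}g\|_\rho}{\mathbb E\|P_{E'}g\|}\le\frac{C\,\mathbb E\|g\|_\rho}{\sqrt m}\le C\rho^{1/4}.$$

This proves (a).

(b) For $\mathcal P$ and almost every $p$, Lemma 3.3(b) provides a coupling of $U$ and $g$ such that

$$\|Pg\|\,U^\top y=\|y\|\,Pg,\qquad\|Pg-g\|\,U^\top z=\|z\|\,(Pg-g).\tag{3.5}$$

These couplings have fixed marginals, so they are tight. Let $\mathcal P\to\mathcal K$, and let admissible right-hand sides tend to the given $p$. By locally uniform convergence, a weak limit of the couplings satisfies (3.5) for $\mathcal K$ and $p$.

Applying (2.3) with $b=0$ gives $\|M^{-1}\|\le\Lambda$. Since $z=My+p$,

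$$\operatorname{dist}(p,U\mathcal K)\le\Lambda\|y\|,\qquad\operatorname{dist}(-M^{-1}p,U\mathcal K)\le\Lambda\|z\|.$$

For fixed $v$, the distance $\operatorname{dist}(v,U\mathcal K)$ has the law of $\|v\|\,\|Pg-g\|/\|g\|$. Hence $\min\{\|y\|,\|z\|\}\ge1/(8\Lambda^2)$, except with probability $C/m$.

When this bound and (3.4) hold, (3.5) shows that the spectral values of $(U^\top u)^i$ are those of $g^i$ multiplied by factors at least $1/(16\Lambda^2\sqrt m)$. It remains to prove

$$\mathbb P\big(\operatorname{gap}(g^i)\le s\sqrt{m_i}\big)\le Cs^{2/3}.$$

We may assume $s\le1/4$. Conditioning on $g^i_2$ bounds this probability by $2s\sqrt{m_i}$. The event also forces $|g_1^i|\ge\sqrt{m_i}/4$ or $\|g_2^i\|\le\sqrt{m_i}/2$, so Chebyshev's inequality bounds it by $C/m_i$. The smaller of the two bounds is at most $(2s\sqrt{m_i})^{2/3}(C/m_i)^{1/3}\le Cs^{2/3}$. □

## 4 Stationary Points under a Joint Rotation

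This section concerns Model J. Lemma 3.2 and Proposition 3.4 show that $\varphi$ is uniformly close to a convex function. This alone does not exclude stationary points far above the minimum, so we must also control derivatives.

We include the points produced by smoothing. Let $\hat g$ be a Chen–Mangasarian function. That is, $\hat g$ is differentiable and convex, $0<\hat g'<1$, and $\hat g(\alpha)-\max\{\alpha,0\}\to0$ as $|\alpha|\to\infty$. Let $P_\mu$ apply $\lambda\mapsto\mu\hat g(\lambda/\mu)$ to all spectral values. The smoothed problem replaces complementarity by $U^\top y=P_\mu(U^\top(y-z))$. A *smoothing limit* is a limit of Karush–Kuhn–Tucker (KKT) points of such problems with $\mu\downarrow0$.

We use three known facts ([6]; [18, Propositions 4.5, 4.7 and 4.8], applied blockwise).

- $P_\mu\to P_{\mathcal K}$ uniformly, so smoothing limits are feasible.
- $\nabla P_\mu$ is symmetric and block diagonal, and lies between $O$ and $I$.
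- If $v_k\to v$ and $\mu_k\downarrow0$, the $i$-th block of $\nabla P_{\mu_k}(v_k)$ tends to $\nabla P(v^i)$ whenever $\operatorname{gap}(v^i)>0$.

**Definition 4.1.** Let $v=U^\top u(p)$. A pair $(a,b)$ is a *linearized response to $h$ at $p$* if $b-Ma=h$ and the vectors $\tilde a=U^\top a$, $\tilde b=U^\top b$ satisfy

$$(\tilde a^i)^\top\tilde b^i\le0\ \text{ for all }i,\qquad\tilde a^i=\nabla P(v^i)(\tilde a^i-\tilde b^i)\ \text{ whenever }\operatorname{gap}(v^i)>0.$$

This notion is unchanged if $p$ is multiplied by a positive number. By (2.3), every linearized response satisfies $\|a\|\le\Lambda\|h\|$.

The next two lemmas are deterministic. In their proofs we rotate the data and take $U=I$, which preserves Assumption 1.

**Lemma 4.2.** *Let $(x,y,z)$ be a B-stationary point or a smoothing limit, and let $x'\in X$. Then some linearized response $(a,b)$ to $h=Nx'+q$ at $p=Nx+q$ satisfies $f(x,y)\le f(x',a)$. A B-stationary point with $p=0$ is a global minimizer.*

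*Proof.* By convexity of $f$, it suffices to find a response with

$$\nabla f(x,y)^\top(x'-x,\ a-y)\ge0.\tag{4.1}$$

Suppose first that the point is B-stationary. Let $(a,b)$ be an accumulation point, as $s\downarrow0$, of

$$(a_s,b_s):=s^{-1}\big(y(p+sh)-y,\ z(p+sh)-z\big).$$

It is a linearized response. Put $\tau=s/(1+s)$. Then $N(x+\tau(x'-x))+q=(1-\tau)(p+sh)$. By homogeneity, the point

$$(x,y,z)+\tau(x'-x,\ a_s-y,\ b_s-z)$$

is feasible. B-stationarity now gives (4.1). If $p=0$, then $a=y(h)$, so $f(x,y)\le\varphi(x')$ for every $x'\in X$.

Next let KKT points $(x_k,y_k,z_k)$ of the smoothed problems converge to $(x,y,z)$. Put $v_k=y_k-z_k$, $v=y-z$ and $H_k=\nabla P_{\mu_k}(v_k)$. Along a subsequence, $H_k\to H$. The vector $H_kv_k$ is obtained by applying $\lambda\mapsto\lambda\hat g'(\lambda/\mu_k)$ to the spectral values of $v_k$. Hence $Hv=P_{\mathcal K}(v)=y$.

Each pair $(H_ks,H_ks-s)$ is opposed. By (2.3), the equations

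$$(H_k-I-MH_k)s_k=N(x'-x_k)$$

have unique solutions, and these are bounded. We may assume $s_k\to s$. The direction $(x'-x_k,H_ks_k,H_ks_k-s_k)$ satisfies the linearized constraints of the smoothed problem. The KKT conditions therefore give $\nabla f(x_k,y_k)^\top(x'-x_k,H_ks_k)\ge0$.

Set $a=H(v+s)$ and $b=a-(v+s)$. Then $a-y=Hs$ and $b-Ma=p+N(x'-x)=h$. Thus $(a,b)$ is a linearized response satisfying (4.1). □

The following lemma compares all linearized responses near a point $\hat p$ with a single difference quotient.

**Lemma 4.3.** *Let $0<\eta\le1/4$, $t=\eta^3$, $\|h\|\le2\Lambda^2$ and $\|p-\hat p\|\le t$. Put $\hat v=U^\top u(\hat p)$ and*

$$(\hat a,\hat b):=t^{-1}\big(y(\hat p+th)-y(\hat p),\ z(\hat p+th)-z(\hat p)\big).\tag{4.2}$$

*Let $\omega$ be the total weight of the blocks with $\operatorname{gap}(\hat v^i)\le\eta\sqrt{\pi_i}$, and let $\rho\ge\omega+5\Lambda^6\eta^2$. Then every linearized response $(a,b)$ to $h$ at $p$ satisfies*

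$$\|a-\hat a\|\le C\big(\eta+\|U^\top(\hat a-\hat b)\|_\rho\big).$$

*Proof.* Put $v=u(p)$ and $\hat s=\hat a-\hat b$. Then $\|v-\hat v\|\le\Lambda t$ and $\|\hat s\|\le2\Lambda^3$. Call block $i$ *good* if

$$\operatorname{gap}(\hat v^i)>\eta\sqrt{\pi_i},\qquad\|v^i-\hat v^i\|\le\eta^2\sqrt{\pi_i},\qquad t\|\hat s^i\|\le\eta^2\sqrt{\pi_i}.$$

The other blocks have total weight at most $\omega+(\Lambda^2+4\Lambda^6)t^2/\eta^4\le\rho$.

In a good block, the gap is at least $\eta\sqrt{\pi_i}/2$ on the ball of radius $\eta^2\sqrt{\pi_i}$ about $\hat v^i$. By Lemma 2.1, $\nabla P$ varies by at most $C\eta$ on this ball. The ball contains $v^i$ and $\hat v^i+t\hat s^i$, and $\hat a^i=t^{-1}(P(\hat v^i+t\hat s^i)-P(\hat v^i))$. Therefore

$$\|\hat a^i-\nabla P(v^i)\hat s^i\|\le C\eta\|\hat s^i\|.$$

Define $(a',b')$ by $a'^i=\nabla P(v^i)\hat s^i$ and $b'^i=a'^i-\hat s^i$ in the good blocks, and by zero elsewhere. In every block, $\|\hat a^i\|$ and $\|\hat b^i\|$ are at most $\|\hat s^i\|$. Hence

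$$\|a'-\hat a\|+\|b'-\hat b\|\le C(\eta+\|\hat s\|_\rho).\tag{4.3}$$

The pair $(a-a',b-b')$ has a nonpositive inner product in every block. In a good block, both pairs satisfy the same linear relation with $O\preceq\nabla P(v^i)\preceq I$. In any other block, the difference is $(a^i,b^i)$. Since $b-Ma=h=\hat b-M\hat a$, inequality (2.3) gives

$$\|a-a'\|\le\Lambda\|(\hat b-b')-M(\hat a-a')\|.$$

Together with (4.3), this proves the lemma. □

**Theorem 4.4.** *Suppose that Assumption 1 holds in Model J, and let $\varepsilon\in(0,1)$. With probability at least*

$$1-(C/\varepsilon)^{36n}\exp(-c\,\varepsilon^{48}m),$$

*every B-stationary point of (1.1), and every smoothing limit with $Nx+q\ne0$, satisfies*

$$f(x,y)\le\min_X\varphi+\varepsilon.$$

*In particular, if $m\ge C_\varepsilon n$, this probability is at least $1-e^{-c_\varepsilon m}$, where $C_\varepsilon,c_\varepsilon>0$ depend only on $\Lambda$ and $\varepsilon$.*

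*Proof.* Let $\eta=c_1\varepsilon^6$, where $c_1\le1/4$ is a small constant chosen at the end, and let $t=\eta^3$. We may assume $m\ge1/\eta$, since otherwise the probability bound is trivial for large $C$.

Let $\bar x$ minimize $\bar\varphi$ on $X$, and put $h=N\bar x+q$. This vector is deterministic, and $\|h\|\le2\Lambda^2$. Let $W$ be the span of $q$ and the columns of $N$. Choose a $t$-net of the unit sphere of $W$ with at most $(3/t)^{n+1}$ points.

For a net point $\hat p$, use the notation of Lemma 4.3. With $\chi(s)=\min\{1,\max\{0,2-s\}\}$, define

$$F_1=f(\bar x,\hat a),\qquad F_2=\sum_i\pi_i\,\chi\!\left(\frac{\operatorname{gap}(\hat v^i)}{\eta\sqrt{\pi_i}}\right).$$

Then $\omega\le F_2$. Propositions 3.4(b) and 3.5(b) give

$$\mathbb EF_1\le\bar\varphi(\bar x),\qquad\mathbb EF_2\le C_1\eta^{2/3}.$$

Set $\rho=(C_1+1+5\Lambda^6)\eta^{2/3}$ and $F_3=\|U^\top(\hat a-\hat b)\|_\rho$. Proposition 3.5(a) gives $\mathbb EF_3\le C\eta^{1/6}$.

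By the Cauchy–Schwarz inequality, $F_2$ is $(\sqrt2/\eta)$-Lipschitz in $\hat v$. All three functions are therefore $(C/t)$-Lipschitz in $U$. Apply Lemma 2.3 at every net point, and apply Lemma 3.2. Except with probability $(C/\eta)^{3(n+1)}\exp(-c\eta^8m)$, we obtain $F_j\le\mathbb EF_j+\eta$ for $j=1,2,3$ and all net points, as well as

$$\bar\varphi(\bar x)\le\min_X\varphi+\eta.$$

Assume these inequalities, and let $(x,y,z)$ be one of the points in the theorem. If $Nx+q=0$, it is a global minimizer by Lemma 4.2. Otherwise, choose a net point $\hat p$ within $t$ of $\operatorname{dir}(Nx+q)$. Take the response $(a,b)$ from Lemma 4.2 with $x'=\bar x$. Our choice of $\rho$ allows us to apply Lemma 4.3, which gives $\|a-\hat a\|\le C\eta^{1/6}$. Consequently,

$$f(x,y)\le f(\bar x,a)\le F_1+C\eta^{1/6}\le\min_X\varphi+C\eta^{1/6}.$$

Choosing $c_1$ small enough completes the proof. □

**Remark 4.5.** Assumption 1 in Model J is invariant under rotation of the data. The theorem therefore also applies with $U=I$ when the data are random with a rotation-invariant law, after adding the probability that Assumption 1 fails. For example, let $f=\|x\|^2+\|y-y_0\|^2$ and $M=BB^\top+\lambda I$, where $\lambda>0$ is fixed and $N,B,q,y_0$ have independent centered Gaussian entries of variance $1/m$.

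## 5 Nondegeneracy and Convexity under Separate Rotations

This section concerns Model S.

### 5.1 Strong Convexity of the Reduced Objective

We write $y_x,z_x,u_x$ for $y(p),z(p),u(p)$ at $p=Nx+q$.

**Assumption 2.**

(a) $f$ is three times continuously differentiable with $|D^2f|,|D^3f|\le\Lambda$, and $f(x,y)-\|x\|^2/(2\Lambda)$ is convex.

(b) Either $\sigma\ge1/\Lambda$, or $M$ is block diagonal and $\|(Nx+\bar q)^i\|\ge1/\Lambda$ for all $i$ and all $x\in X$.

Part (b) prevents the data from forcing $y^i=z^i=0$. For a single cone, its second alternative just says that $Nx+\bar q$ stays away from zero.

The bound $\Lambda$ need not grow with $\ell$. For instance, $f$ may be $\|x\|^2/2$ plus an average of uniformly smooth convex functions $f_i(x,y^i)$. For $M$, suppose that $M_{ii}+M_{ii}^\top\succeq2I$, $\|M_{ii}\|\le2$ and $\sum_{j\ne i}\|M_{ij}\|\le1/2$. Testing an opposed pair in the block where $\|a^i\|$ is largest gives $|a|\le2|b-Ma|$, which bounds $\kappa(M)$.

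**Lemma 5.1.** *Under Assumptions 1 and 2(b), there is $\delta\in(0,1)$, depending only on $\Lambda$, with the following property. Except with probability $\ell C^ne^{-cm_*}$,*

$$\min\{\|y_x^i\|,\|z_x^i\|\}\ge\delta\qquad\text{for all }i\text{ and all }x\text{ with }\operatorname{dist}(x,X)\le\delta.$$

*Proof.* Fix $x\in X$ and $i$, and omit the subscript $x$. Let $(\tilde y,\tilde z)$ solve (3.1) with the $i$-th cone replaced by $\{0\}$. Let $(\check y,\check z)$ solve it with that cone replaced by $\mathbb R^{m_i}$. Both pairs are independent of $e_i$.

The pair $(y-\tilde y,z-\tilde z)$ becomes opposed when the $i$-th block of its first member, which equals $y^i$, is set to zero. Likewise, $(y-\check y,z-\check z)$ becomes opposed when the $i$-th block of its second member, which equals $z^i$, is set to zero. Applying (2.3) to these modified pairs gives

$$\|z^i-\tilde z^i\|\le\Lambda^2\|y^i\|,\qquad\|y^i-\check y^i\|\le\Lambda\|z^i\|.\tag{5.1}$$

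The block $\tilde z^i$ is unconstrained, so $\tilde y$ does not depend on $q^i$. Thus $\tilde z^i=w+\sigma\xi^i$ with $w$ independent of $\xi^i$. Symmetry of $\xi^i$ gives $\mathbb E\|\tilde z^i\|\ge\max\{\sigma,\mathbb E\|w\|\}$. If $M$ is block diagonal, then $w=(Nx+\bar q)^i$. In either case of Assumption 2(b), we obtain $\mathbb E\|\tilde z^i\|\ge1/\Lambda$.

By (5.1), $\|\tilde z^i\|\le2\Lambda^2\|u^i\|$. Hence $\mathbb E\|u^i\|\ge1/(2\Lambda^3)$. By Lemma 2.3, we have $\|u^i\|\ge1/(4\Lambda^3)$ except with probability $2e^{-cm_*}$.

Suppose that this lower bound holds and that $\|y^i\|\le2\delta$. Then $\|z^i\|\ge1/(4\Lambda^3)-2\delta$, and $z^i$ makes an angle of at most $\pi/4$ with $e_i$. If $\delta$ is small enough, (5.1) shows that $\tilde z^i$ is nonzero and makes an angle of at most $\pi/3$ with $e_i$. By independence and Lemma 2.3, the latter event has probability at most $2e^{-cm_*}$. The case $\|z^i\|\le2\delta$ is treated in the same way using $\check y^i$.

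Take a union bound over $i$ and over a $\delta/(2\Lambda^2)$-net of $X$. The maps $y_x$ and $z_x$ are $\Lambda^2$-Lipschitz in $x$, so the lower bound $\delta$ holds within distance $\delta/(2\Lambda^2)$ of $X$. Decreasing $\delta$ gives the statement. □

**Theorem 5.2.** *Suppose that Assumptions 1 and 2 hold in Model S. There are $C,c>0$, depending only on $\Lambda$, such that if*

$$\min_i m_i\ge C(n+\log\ell),$$

*then the following hold with probability at least $1-e^{-cm_*}$.*

(a) *Every feasible point of (1.1) is nondegenerate, and satisfies $\min\{\|y^i\|,\|z^i\|\}\ge c$ for all $i$.*

(b) *The function $\varphi$ is three times continuously differentiable near $X$, and*

$$\frac1{2\Lambda}I\preceq\nabla^2\varphi(x)\preceq CI\qquad(x\in X).$$

(c) *Problem (1.1) has exactly one B-stationary point, which is its global minimizer.*

*Proof.* Work on the event of Lemma 5.1. By (2.2), every block of $U^\top u_x$ has gap at least $\sqrt2\delta$ whenever $\operatorname{dist}(x,X)\le\delta$. This proves (a).

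By Lemma 2.1, the map $G=G_{U\mathcal K}$ is smooth near these points $u_x$. Its second and third derivatives are bounded by $C$ in the norm $|\cdot|$. These bounds do not depend on $\ell$, because the projection acts blockwise. By (3.2), $|DG(u_x)^{-1}|\le\Lambda$. Apply the inverse function theorem and differentiate $G(u_x)=Nx+q$ three times. This bounds the first three derivatives of $u_x$, and hence those of $y_x$. By the chain rule,

$$\|D^2\varphi(x)\|\le C_2,\qquad\|D^3\varphi(x)\|\le C_2\qquad\text{if }\operatorname{dist}(x,X)\le\delta,\tag{5.2}$$

where $C_2$ depends only on $\Lambda$.

Put $t=\min\{\delta,1/(4\Lambda C_2)\}$ and $\varepsilon=t^2/(16\Lambda)$, and assume also the event of Lemma 3.2. By Proposition 3.4(a), $\bar\varphi(x)-\|x\|^2/(2\Lambda)$ is convex. For $x\in X$ and a unit vector $h$, Taylor's formula and (5.2) give

$$\begin{aligned}h^\top\nabla^2\varphi(x)h&\ge\frac{\varphi(x+th)-2\varphi(x)+\varphi(x-th)}{t^2}-C_2t\\&\ge\frac1\Lambda-\frac{4\varepsilon}{t^2}-C_2t\ \ge\ \frac1{2\Lambda}.\end{aligned}$$

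This proves (b).

The feasible set is the graph of the smooth map $x\mapsto(y_x,z_x)$ over $X$. B-stationarity is therefore the first-order condition for minimizing $\varphi$ on $X$, and (c) follows from (b).

The two events fail with total probability at most $\ell C^ne^{-cm_*}$. The assumed lower bound on $m_*$ absorbs the factor $\ell C^n$. □

### 5.2 The Threshold for Nondegeneracy

When the number of cones is fixed, nondegeneracy can be obtained with the exact constant and without any assumption on the matrices. Assumptions 1 and 2 are not used in this subsection, and $\sigma=0$.

We need the following bound [16]: for $s\ge k$, the signs of $s$ real polynomials of degree at most $D$ in $k$ variables take at most $(CsD)^k$ values in $\{-,0,+\}^s$, where $C$ is absolute.

**Theorem 5.3.** *Let $N$ and $M$ be arbitrary, and let $\tau\in(0,1/2)$. The following hold in Model S with absolute constants $C,c>0$.*

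(a) *Suppose that $n+\ell+1\le(1/2-\tau)m_*$. For almost every $q$, with probability at least*

$$1-(m/\tau)^{C\ell}\exp(-c\tau^2m_*),$$

*every solution of $U\mathcal K\ni y\perp z=Nx+My+q\in U\mathcal K$, for every $x\in\mathbb R^n$, is nondegenerate.*

(b) *Suppose that $\ell=1$ and $\operatorname{rank}N\ge(1/2+\tau)m$. For every $q$, with probability at least $1-2\exp(-c\tau^2m)$, there is a degenerate solution for some $x\in\mathbb R^n$.*

*Proof.* (a) By (2.2), it suffices to fix $i$ and exclude solutions with $y^i=0$ or $z^i=0$. Put $J_i=I$, and $J_j=2e_je_j^\top-I$ for $j\ne i$. Every such solution can be written as

$$y^j=t_js^j,\qquad z^j=(1-t_j)J_js^j\qquad(j=1,\dots,\ell),$$

with $t\in[0,1]^\ell$ and $s^i\in U_i\mathcal K^{m_i}$. Define the $m\times(n+m)$ matrix $B(t)$ by $B(t)(x,s)=z-My-Nx$. It is affine in $t$ and does not involve $e_i$.

For fixed $U$, we discard two null sets of vectors $q$. The first is the union of the ranges of those $B(t)$ with rank less than $m-\ell$. It is semialgebraic of dimension at most $\ell+(m-\ell-1)<m$. The second is $\{G_{U\mathcal K}(u)-Nx\mid u^i=0,\ x\in\mathbb R^n\}$. It is a Lipschitz image of a space of dimension $n+m-m_i<m$. By Fubini's theorem, almost every $q$ almost surely avoids both sets.

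Put $D(t)=[B(t),-q]$, and let $V(t)\subseteq\mathbb R^{m_i}$ be the projection of $\ker D(t)$ onto the coordinates $s^i$. A solution as above now has $0\ne s^i\in V(t)$ and $\dim V(t)\le n+\ell+1$. Since $s^i$ lies within angle $\pi/4$ of $e_i$,

$$e_i^\top P_{V(t)}e_i\ge1/2.\tag{5.3}$$

We next cover the family of projectors $P_{V(t)}$. For $r,r'\ne0$, let $Q$ be the diagonal block, corresponding to $s^i$, of $r^2(r^2I+D(t)^\top D(t))^{-1}$. Put

$$R(t,r,r')=Q(Q+r'^2I)^{-1}.$$

Letting first $r\to0$ and then $r'\to0$ gives $P_{V(t)}$. The entries of $R$ lie in $[-1,1]$. They are rational functions of $\ell+2$ variables, of degree at most $Cm^2$, with a common positive denominator.

Compare each entry with the multiples of $\tau/(4m)$ in $[-2,2]$. By the bound on sign vectors, this divides the matrices $R$ into at most $(m/\tau)^{C\ell}$ classes, each of spectral diameter at most $\tau/4$. The closures of these classes contain all the projectors $P_{V(t)}$. Hence those of rank at most $n+\ell+1$ have a $\tau/4$-net of this size, chosen among themselves and independently of $e_i$.

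Each projector $P'$ in the net satisfies $\mathbb E\,e_i^\top P'e_i\le1/2-\tau$, where the expectation is over $e_i$. However, (5.3) forces $e_i^\top P'e_i\ge1/2-\tau/4$ for one of them. Lemma 2.3 and a union bound over the net and over $i$ prove (a).

(b) Let $v$ be the projection of $e_1$ onto the range of $N$. Then $\mathbb E\|v\|^2\ge1/2+\tau$. By Lemma 2.3, $\|v\|^2>1/2$ with the stated probability. In that case $e_1^\top v=\|v\|^2>\|v\|/\sqrt2$, so $v\in\operatorname{int}U\mathcal K$. The line $q+\mathbb Rv$ then meets the boundary of $U\mathcal K$ at some point $z$, and $(0,z)$ is a degenerate solution. □

For $\ell=1$, the constant $1/2$ reflects the known threshold for a subspace to meet a randomly rotated SOC [3]. Part (a) shows that arbitrary coupling to a fixed number of other cones does not lower it.

## 6 Algorithm and Convergence Analysis

Theorems 4.4 and 5.2 strengthen any result that guarantees B-stationarity. For example, when [18, Theorem 6.1] applies, its accumulation point is $\varepsilon$-optimal on the event of Theorem 4.4 and globally optimal on that of Theorem 5.2.

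In the second case, neither smoothing nor a line search is needed. Eliminate $z$ and write the natural residual as

$$\Psi(x,y):=y-P_{U\mathcal K}(y-Nx-My-q).$$

**Algorithm 1.**

**Step 0:** Choose $\beta>0$ and $x^0\in X$. Put $y^0=y_{x^0}$ and $k=0$.

**Step 1:** With $\Psi$ and all derivatives evaluated at $(x^k,y^k)$, solve

$$\begin{array}{ll}\underset{dx,dy}{\text{Minimize}}&\nabla f^\top(dx,dy)+\dfrac\beta2\|dx\|^2\\ \text{subject to}&x^k+dx\in X,\\&\Psi+D_x\Psi\,dx+D_y\Psi\,dy=0.\end{array}\tag{6.1}$$

**Step 2:** Put $(x^{k+1},y^{k+1})=(x^k+dx,\ y^k+dy)$, increase $k$ by one, and return to Step 1.

Only Step 0 requires the solution of a complementarity problem.

**Theorem 6.1.** *Under the hypotheses and on the event of Theorem 5.2, let $(x^*,y^*,z^*)$ be the global minimizer of (1.1). There is $\beta_0$, depending only on $\Lambda$, such that for every $\beta\ge\beta_0$ and every $x^0\in X$, Algorithm 1 is well defined and*

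$$\|x^k-x^*\|+|y^k-y^*|\le C\Big(1-\frac1{4\Lambda\beta}\Big)^k.$$

*Proof.* Consider the set $T=\{(x,y)\mid x\in X,\ |y-y_x|\le c_2\}$. For a small constant $c_2>0$, all gaps are bounded below on $T$. By Lemma 2.1, the first two derivatives of $\Psi$ are bounded by $C$ there.

We have $D_y\Psi=I-H+HM$, where $H$ is the Jacobian of the projection. If $D_y\Psi\,a=w$, then $a-w=H\big((a-w)-(Ma-w)\big)$. Thus $(a-w,Ma-w)$ is opposed, and (2.3) gives $|a-w|\le\Lambda|Mw-w|$. Hence $|(D_y\Psi)^{-1}|\le C$ on $T$.

Put $r_k=\|x^k-x^*\|$ and $s_k=|y^k-y_{x^k}|$. Suppose that $s_k\le1/\beta$, as holds for $k=0$. For large $\beta$, the iterate lies in $T$. Eliminating $dy$ shows that (6.1) has a unique solution, with

$$x^{k+1}=P_X(x^k-\zeta^k/\beta),\qquad\zeta^k=\nabla_xf-\big((D_y\Psi)^{-1}D_x\Psi\big)^\top\nabla_yf.$$

At $(x^k,y_{x^k})$, the last expression equals $\nabla\varphi(x^k)$. Hence $\|\zeta^k-\nabla\varphi(x^k)\|\le Cs_k$ and $\|\zeta^k\|\le C$.

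Let $\gamma=1/(2\Lambda)$. By Theorem 5.2(b), for large $\beta$ the map $x\mapsto P_X(x-\nabla\varphi(x)/\beta)$ contracts $X$ with factor $1-\gamma/\beta$. It fixes $x^*$. Therefore

$$r_{k+1}\le(1-\gamma/\beta)r_k+C_3s_k/\beta,\qquad\|dx\|\le C\min\{1/\beta,\ r_k+s_k\}.$$

For large $\beta$, the segment from $(x^k,y^k)$ to $(x^{k+1},y_{x^{k+1}})$ lies in $T$. Expand $\Psi(x^{k+1},y_{x^{k+1}})=0$ about $(x^k,y^k)$ and subtract the equality constraint of (6.1). This gives

$$s_{k+1}\le C(s_k^2+\|dx\|^2).$$

It follows that $s_{k+1}\le C/\beta^2\le1/\beta$, which continues the induction. After enlarging $C_3$, it also follows that $s_{k+1}\le C_3(r_k+s_k)/\beta$.

With $\theta=\gamma/(2C_3)$ and $\beta$ large enough, we obtain

$$r_{k+1}+\theta s_{k+1}\le\Big(1-\frac\gamma{2\beta}\Big)r_k+\frac{C_3+\gamma/2}{\beta}s_k\le\Big(1-\frac\gamma{2\beta}\Big)(r_k+\theta s_k).$$

Since $r_0\le2\Lambda$ and $|y^k-y^*|\le s_k+\Lambda^2r_k$, the theorem follows. □

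## 7 Examples

In each example, $M=I$ and $\Lambda$ can be taken to be an absolute constant.

**Example 1 (the rotation must be random).** Let $\ell=1$, $m\ge n+2$, $U=I$ and $Nx+q=-(0,x,1,0,\dots,0)$. Let $X$ lie in the unit ball, and put $f=\|x\|^2/2-4y_1$. Assumptions 1 and 2 hold, and (2.1) gives

$$\varphi(x)=\tfrac12\|x\|^2-2\sqrt{1+\|x\|^2}.$$

On the unit ball, this is a strictly decreasing function of $\|x\|$. Thus (1.1) amounts to maximizing the Euclidean norm over a polytope, which is NP-hard [12]. For $n=1$ and $X=[-1/2,1]$, the point $x=-1/2$ is a nonglobal local minimizer whose optimality gap does not depend on $m$. By Theorem 5.2, the same data give a strongly convex program for all but an exponentially small fraction of rotations once $m\ge Cn$.

**Example 2 (Theorem 4.4 fails for $n=m$).** Let $\mathcal K=\mathbb R^m_+$, $N=-I$, $q=0$ and $f=\|x-a\|^2+\|y-b\|^2$, where $a,b$ are orthonormal. Let $X$ lie between the centered balls of radii $3$ and $4$. With $s=U^\top x$, $\alpha=U^\top a$ and $\beta=U^\top b$,

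$$\varphi=\sum_j\Big[(s_j-\alpha_j)^2+(\max\{s_j,0\}-\beta_j)^2\Big].$$

Suppose that $-1\le\sqrt m\,\alpha_j<0$ and $\sqrt m\,\beta_j\ge4$. Then the $j$-th term has the two local minimizers $\alpha_j$ and $(\alpha_j+\beta_j)/2$. Their values differ by

$$\beta_j^2-\tfrac12(\beta_j-\alpha_j)^2\ge3/m.$$

Generate $\alpha,\beta$ by orthonormalizing two Gaussian vectors. By the law of large numbers, a fixed positive fraction of the indices satisfy these inequalities, with probability tending to one. Every choice of coordinatewise local minimizers has norm at most $2$ and is therefore feasible. Hence there are exponentially many local minimizers whose optimality gap exceeds a positive constant.

**Example 3 (Theorem 5.2(a) needs both $n$ and $\log\ell$).** Take $f=\|x\|^2/2$ and $\sigma=0$.

First let $\ell=1$ and $n=\lceil3m/4\rceil<m$. Let $N$ have orthonormal columns, let $q$ be a unit vector orthogonal to them, and let $X$ lie between the centered balls of radii $20$ and $21$. With high probability, the vector $v$ in the proof of Theorem 5.3(b) has norm at least $0.8$. Then $q+20\operatorname{dir}v$ lies in $U\mathcal K$, while $q-20\operatorname{dir}v$ does not. The segment between them yields a degenerate feasible point.

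Next let $n=1$, $X=[-1,1]$ and $m_i=m_*$ for all $i$. Put $(Nx+q)^i=b+xa$, where $a,b$ are orthonormal. The vectors $b\pm a$ are orthogonal, so they cannot both be interior to a self-dual cone. Thus a degenerate feasible point exists as soon as $b\in\operatorname{int}U_i\mathcal K^{m_i}$ for some $i$. These events are independent, and each has probability at least $e^{-Cm_*}$. If $\log\ell\ge2Cm_*$, one of them occurs with probability tending to one as $m_*\to\infty$.

## 8 Conclusion

For convex objectives and bounded, well-conditioned data, randomly oriented programs with many more lower-level than upper-level variables behave much better than the worst case. With a positive definite matrix and a joint rotation, all B-stationary points are nearly global with high probability, whatever the cone sizes. With separate rotations, the Cartesian $P$ property and Assumption 2, cones of dimension at least $C(n+\log\ell)$ make the program smooth and strongly convex with high probability, and SQP solves it globally.

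Theorem 5.3 gives a reason to expect the nondegeneracy that was observed for large cones in [18]. The test data used there have uniformly distributed entries, so they are not literally covered by our models. We have not optimized the dependence on $\Lambda$ and $\varepsilon$. Sharpening it, and extending the global guarantees to Cartesian $P_0$ matrices, remain open.
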